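# One Approximate Diagonalization per Cycle Suffices for Gapless Self-Consistent Field Calculations with Stable Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we prove convergence of the self-consistent field iteration when every diagonalization after the first is replaced by a single step of the subspace method of Hofstätter and Koch. The Hamiltonians are shifted to be positive definite, and the occupation function is smooth and vanishes at high energies. Suppose that a mixing scheme converges linearly and tolerates geometrically decaying errors. We show that it obeys the same error bound with one subspace step per cycle, provided that the block contains all initial states below a certain energy. This energy depends only on the occupation function and on the stability constants of the scheme. No spectral gap is assumed. For a finite difference Hartree model with screened repulsion of any strength and sufficient damping, we deduce global convergence at a rate independent of volume and mesh, with a block size proportional to the volume. For the Coulomb interaction with Kerker mixing, the same holds locally under a screening condition.

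**Keywords** Electronic structure computations; Self-consistent field iteration; Iterative diagonalization; Metals

**Mathematics Subject Classification (2020)** 65F15, 65H17, 65Z05

## 1 Introduction

In this paper, we study the *self-consistent field (SCF) iteration* with the eigenproblems left unsolved. In each cycle, the vectors from the previous cycle are improved by one step of a subspace method, and the next Hamiltonian is built from the result. This practice goes back at least to [19] and is used in [4, 22]. The question is whether the coupled iteration converges, and whether it continues to do so as the system grows.

Hofstätter and Koch [10] analyze the step introduced for the WIEN2k code in [4]. They bound the eigenvector errors after one step for one fixed matrix, to first order in the initial error. All vectors of the block must be accurate relative to the spacing of the eigenvalues, and the factor obtained can exceed one. The coupled iteration is tested numerically. In a large metal, however, the spacing tends to zero, and the highest vectors of the block cannot be expected to converge. A theory for this case has to do without any gap.

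For a fixed matrix, sharp rates of preconditioned steepest descent are given in [16]. Block methods are treated in [5, 12], and clustered eigenvalues in [1, 17, 21]. Subspace iteration with changing or noisy matrices is studied in [3, 18]. There the new subspace is the image of the old one under a linear filter, up to noise, and the bounds involve a prescribed number of eigenvectors.

For the SCF iteration with exact diagonalization, local rates in the presence of a gap are derived in [2, 6], and smeared occupations are treated in [15]. Levitt [14] proves local convergence of Kerker mixing [11] for small defects in an infinite crystal at positive temperature. This is the closest result on uniformity in the system size, and it uses the exact density in each cycle. Direct minimization avoids diagonalization [6, 8], but it is a different algorithm.

We obtain three results for the coupled iteration. Theorem 1 transfers the convergence bound of any stable mixing scheme to the iteration with one subspace step per cycle, provided that the block reaches a sufficiently high energy. The initial Hamiltonian need not be close to the solution. Theorem 2 verifies stability uniformly in the volume for a Hartree model: globally for screened interactions, and locally for the Coulomb interaction under a screening condition. Theorem 3 shows that near such a solution any fixed energy margin of extra states suffices, if the damping is strong enough. We know of no published convergence theorem for an SCF iteration with a Rayleigh–Ritz eigensolver that is uniform in the size of a gapless system.

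The main difficulty is the truncation from $2m$ to $m$ Ritz vectors. It is discontinuous in the absence of a gap, and the errors of the unconverged vectors might spread down to the occupied states while the Hamiltonian moves. We control the states below an energy cutoff that is lowered slightly in every cycle, by a summable amount. This resembles the loss of domain in KAM iterations. The use of a shifted energy norm is classical [12, Chapter 1]. Our constants are not optimized, and we do not claim that they predict the block sizes used in practice.

Section 2 describes the iteration, and Section 3 states the results. Section 4 illustrates the hypotheses. The proofs are given in Appendices A and B.

## 2 The Approximation Algorithm

We consider real symmetric Hamiltonians $H_k\in\mathbb R^{n\times n}$ and a block size $1\le m<n$. A fixed overlap matrix $S$ is removed by the substitutions $H_k\to S^{-1/2}H_kS^{-1/2}$ and $Y\to S^{1/2}Y$, so we take $S=I$. The algorithm is applied to Hamiltonians that have been shifted so that $H_k\ge I$.

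Eigenvalues $\lambda_j(\cdot)$ are numbered increasingly. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For positive definite $T$ and $H$, $\operatorname{cond}(TH)$ is the ratio of the extreme eigenvalues of $TH$.

The occupation function is $f=\varphi^2$, where $\varphi\in C^\infty(\mathbb R)$ vanishes in a neighborhood of $[a,\infty)$ for some $a>1$. A Fermi–Dirac function with a smoothly cut off tail is an example.

- In cycle $0$, let $Y_0\in\mathbb R^{n\times m}$ consist of orthonormal eigenvectors for the $m$ lowest eigenvalues of $H_0$.
- In cycle $k\ge1$, take a symmetric positive definite preconditioner $T_k$, put $Y=Y_{k-1}$, and compute
$$Z=T_k\,(H_kY-YY^TH_kY). \tag{1}$$
- Take a search space containing the columns of $[Y\ Z]$. Let $Y_k$ consist of orthonormal Ritz vectors $y_1,\dots,y_m$ for the $m$ lowest Ritz values $\vartheta_1,\dots,\vartheta_m$ of $H_k$ in this space. Ties are broken arbitrarily.
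- In every cycle, set
$$F_k=Y_k\,\varphi(Y_k^TH_kY_k)\,Y_k^T . \tag{2}$$
The approximate density matrix is $F_k^2$.
- A *mixing scheme* computes $H_{k+1}$ from $H_0,\dots,H_k$ and $F_0,\dots,F_k$.

For $T_k=H_k^{-1}$, the columns of $[Y\ Z]$ span the same space as those of $[Y\ H_k^{-1}Y]$. This is exactly the method of [10]. Larger search spaces, such as that of LOBPCG [13], are admitted too.

Full diagonalization corresponds to $F_k=\varphi(H_k)$. We measure the deviation from it by
$$E_k=\|H_k^{1/2}(F_k-\varphi(H_k))\| . \tag{3}$$

## 3 The Main Results

We first formulate the requirement on the mixing scheme. It does not refer to any eigensolver.

**Definition 1** Let $M,\eta>0$ and $0<r<1$. A mixing scheme started at $H_0$ is *$(M,\eta,r)$-stable* with limit $H_*$ if the following holds for every $k\ge0$. Whenever it is supplied with symmetric matrices $F_0,\dots,F_{k-1}$ such that $E_j\le\eta r^j$ for $j<k$, it produces
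$$H_k\ge I,\qquad \|H_k-H_*\|\le Mr^k .$$

**Theorem 1** *Let $\kappa\ge1$, $M>0$ and $\frac{\kappa-1}{\kappa+1}<r<1$. There is a constant $C_0$, depending only on $\varphi,a,\kappa,M,r$, with the following property. Suppose that the mixing scheme is $(M,\eta,r)$-stable, that $\operatorname{cond}(T_kH_k)\le\kappa$ for all $k\ge1$, and that*
$$\lambda_{m+1}(H_0)\ge C_0\,(1+\eta^{-2}). \tag{4}$$
*Then the algorithm of Section 2 satisfies*
$$\|H_k-H_*\|\le Mr^k,\qquad E_k\le\eta r^k,\qquad k=0,1,\dots$$

For the method of [10] we have $\kappa=1$, so every rate $r\in(0,1)$ is admitted. The constant $C_0$ does not depend on $n$, on $m$, on $\|H_k\|$, or on any eigenvalue spacing. The number $M$ need not be small.

Next, we consider a model for which the stability constants are independent of the size. It has the form of Example 3 in [10], with smeared occupations and up to three space dimensions. Let
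$$\Omega=(h\mathbb Z/\ell\mathbb Z)^d,\qquad d\le3,\quad 0<h\le1\le\ell,\quad \ell/h\in\mathbb N ,$$
so that $n=(\ell/h)^d$. Let $\Delta_h$ be the standard periodic finite difference Laplacian and $L=I-\Delta_h$. Functions on $\Omega$ act as diagonal matrices. We define
$$H(v)=L+v_{\rm ext}+v,\qquad \rho(v)=h^{-d}\operatorname{diag}f(H(v)),\qquad \chi(v)=-\rho'(v),$$
and assume that $f$ is nonincreasing. For $\alpha>0$ and $0\le\zeta\le1$, the self-consistency equation is
$$(\zeta-\Delta_h)v=\alpha\,(\rho(v)-\rho_{\rm ext}). \tag{5}$$
We set $H_k=H(v_k)$ and use the mixing scheme
$$\rho_k=h^{-d}\operatorname{diag}F_k^2,\qquad v_{k+1}=v_k+\beta L^{-1}\big(\alpha(\rho_k-\rho_{\rm ext})-(\zeta-\Delta_h)v_k\big). \tag{6}$$
For $\zeta=1$ this is simple damping for the Yukawa interaction. For $\zeta=0$ it is Kerker mixing for the Coulomb interaction. In that case (5) also fixes the number of electrons, and the mean of $v$ adjusts the Fermi level.

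We distinguish two situations.

- **(S)** $\zeta>0$, $\rho_{\rm ext}=0$, and $v_{\rm ext}\ge0$ is arbitrary. Here we put $c=\zeta$.
- **(C)** $\zeta\ge0$, and (5) has a solution $v_*$ with $v_{\rm ext}+v_*\ge1$ that satisfies, for some $c\in(0,1]$, the screening condition
$$\zeta-\Delta_h+\alpha\chi(v_*)\ge cL . \tag{7}$$

Finally, let $\gamma_h=1$, $1+|\log h|$, $h^{-1}$ for $d=1,2,3$, respectively.

**Theorem 2** *There are $\beta_0,R_0>0$, depending only on $\varphi,\alpha,c$, such that the following holds. Let $0<\beta\le\beta_0$ and $\operatorname{cond}(T_kH_k)\le\kappa$, and let $r\in[1-c\beta/4,1)$ exceed $\frac{\kappa-1}{\kappa+1}$. Assume one of the following:*

1. *(S) holds, and $0\le v_0\le\bar v$ for an arbitrary number $\bar v$. In this case (5) has a unique nonnegative solution $v_*$.*
2. *(C) holds, and $\|v_0-v_*\|_\infty\le R_0$.*

*If $m\ge C\gamma_h^{d/2}\ell^d$, then the algorithm of Section 2 with the mixing (6) satisfies*
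$$\|v_k-v_*\|_\infty+\|\rho_k-\rho(v_*)\|_\infty\le Cr^k,\qquad k=0,1,\dots \tag{8}$$
*Here $C$ depends only on $\varphi,a,\alpha,c,\kappa,r$, and in case 1 on $\bar v$.*

Thus $O(\log(1/\varepsilon))$ cycles give pointwise accuracy $\varepsilon$, uniformly in the volume, the mesh and the external potential. For $d=3$ the required fraction of the spectrum is $m/n=Ch^{3/2}$.

Near the solution, the block only has to reach slightly beyond the occupied states.

**Theorem 3** *Assume (C), $\operatorname{cond}(T_kH_k)\le\kappa$, and $\lambda_{m+1}(H(v_*))\ge b$ for some $b>a$. There is $\beta_1>0$, depending only on $\varphi,a,b,\alpha,c,\kappa$, with the following property. If $0<\beta\le\beta_1\gamma_h^{-1/2}$ and $\|v_0-v_*\|_\infty\le R_1$, then (8) holds with $r=1-c\beta/4$. The constants $R_1>0$ and $C$ depend only on the quantities just listed and on $\beta$.*

**Remark.** Suppose that the density in (6) is replaced by $h^{-d}\sum_jf(\vartheta_j)(\vartheta_jH_k^{-1}y_j)^2$, with squares taken entrywise. This costs one more solve with $H_k$. Then Theorems 2 and 3 hold with $\gamma_h=1$ in all three dimensions, see Subsection B.3.

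## 4 Examples

### 4.1 Example 1

We show that the threshold in (4) has to grow with $M$. Let $n=2$, $m=1$, $b>a$ and $\varphi(1)\neq0$. Consider the scheme which ignores its input and produces
$$H_0=\operatorname{diag}(1,b),\qquad H_k=\operatorname{diag}(b,1)\quad(k\ge1).$$
It is $(b-1,\eta,r)$-stable for all $\eta$ and $r$. The residual in (1) vanishes, so the method of [10] keeps $Y_k=Y_0$. Hence $E_k=|\varphi(1)|$ for all $k\ge1$, although $\lambda_{m+1}(H_0)=M+1$.

### 4.2 Example 2

Definition 1 admits schemes with memory. We verify it for Anderson (Pulay) mixing by the argument of [20]. Let $H_*\ge2I$, and suppose that near the solution the output Hamiltonians satisfy
$$H_i^{\rm out}-H_*=J(H_i-H_*)+N_i,\qquad \|N_i\|\le c_1(\|H_i-H_*\|^2+E_i),$$
with a linear map $J$ of norm at most $r_0<r$. Let $H_{k+1}=\sum_i t_iH_i^{\rm out}$, where $\max(0,k-p)\le i\le k$. The coefficients are assumed to satisfy
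$$\sum t_i=1,\qquad \sum|t_i|\le\bar t,\qquad \Big\|\sum t_i(H_i^{\rm out}-H_i)\Big\|\le\|H_k^{\rm out}-H_k\| .$$
Put $U_i=(J-I)(H_i-H_*)$. Then $H_i^{\rm out}-H_i=U_i+N_i$ and $U_{k+1}=J\sum t_iU_i+(J-I)\sum t_iN_i$. Therefore
$$\|U_{k+1}\|\le r_0\|U_k\|+(1+3\bar t)\max_i\|N_i\| .$$
Choose $M\le1$ and $\eta$ so small that $(1+3\bar t)c_1(M^2+\eta)r^{-p}\le(r-r_0)(1-r_0)M$. If $\|H_0-H_*\|\le(1-r_0)M/2$, induction gives $\|U_k\|\le(1-r_0)Mr^k$. So the scheme is $(M,\eta,r)$-stable.

### 4.3 Example 3

Condition (7) expresses metallic screening, cf. [14]. Consider the uniform gas, with $\zeta=0$, $v_{\rm ext}=1$, $\rho_{\rm ext}=\rho(0)$ and $v_*=0$. Its spectrum is highly degenerate, so the separation assumption of [10] fails.

Here $-\Delta_h$ and $\chi(0)$ are convolutions, with Fourier symbols $\mu(\xi)\ge4|\xi|^2/\pi^2$ and $\hat\chi(\xi)$. The value $D_F=\hat\chi(0)=-\ell^{-d}\operatorname{tr}f'(H(0))$ is the smeared density of states at the Fermi level. Lemma 2 below gives $\hat\chi\ge0$ and, by its second moment bound, $\hat\chi\ge D_F-C\mu$. With $t=\min\{1,1/(2\alpha C)\}$ we obtain
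$$\mu+\alpha\hat\chi\ge\mu/2+t\alpha D_F .$$
Thus (7) holds uniformly in $\ell$ and $h$ as long as $D_F$ stays bounded away from zero.

## 5 Conclusions

We have shown that one step of the approximate eigensolver per SCF cycle preserves the convergence bound of a stable mixing scheme, if the block extends to a sufficiently high energy. No gap is needed, and the highest vectors of the block need not converge. For the Hartree models considered, the number of cycles is independent of the system size. Models with exchange and correlation are covered only through the stability hypothesis of Theorem 1. We have not treated overlap matrices that change from cycle to cycle.

## A Proof of Theorem 1

In Subsection A.1 we reduce the theorem to an estimate along a given sequence of Hamiltonians. Subsection A.2 analyzes one step, and Subsection A.3 iterates the result with a decreasing cutoff. Subsection A.4 passes from subspaces to the matrices $F_k$.

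Throughout, $\mathcal Y_j$ denotes the span of $Y_j$, $t_+=\max(t,0)$, and
$$\sigma(t)=\frac{\kappa-1+t}{\kappa+1-t},\qquad 0\le t<1 .$$

### A.1 Reduction to an Estimate for Moving Hamiltonians

**Proposition 1** *Let $\kappa\ge1$, $K\ge0$, $\theta,r\in(0,1)$ and $\sigma(\theta)<q<1$. There are constants $C=C(\varphi,a,\kappa,K,\theta,q)$ and $\eta_0=\eta_0(\kappa,K,\theta,q,r)\in(0,1]$ with the following property. Let $b\ge a/\theta$ and $k\ge 1$. Assume for $0\le j\le k$ that*
$$H_j\ge I,\qquad\lambda_{m+1}(H_j)\ge b,\qquad\|H_j-H_k\|\le\eta_0\sqrt b\,r^j,$$
*and assume $\sum_{j=1}^k(\operatorname{cond}(T_jH_k)-\kappa)_+\le K$. Then*
$$E_k\le\frac C{\sqrt b}\sum_{j<k}q^{k-j}\|H_{j+1}-H_j\| . \tag{9}$$

*Proof of Theorem 1.* Choose $\theta$ and $q$ with $\sigma(\theta)<q<r$, and put $b=\lambda_{m+1}(H_0)-2M$. If $b\ge a$, then $E_0=0$.

Assume that $E_j\le\eta r^j$ for $j<k$. For $j\le k$, stability gives $H_j\ge I$ and $\|H_j-H_k\|\le2Mr^j$, and Weyl's inequality gives $\lambda_{m+1}(H_j)\ge b$. Moreover, $\operatorname{cond}(T_jH_k)\le\kappa(1+2Mr^j)^2$, so we may take
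$$K=4\kappa M(1+M)/(1-r). \tag{10}$$
If $b\ge\max\{a/\theta,(2M/\eta_0)^2\}$, then (9) yields
$$E_k\le\frac{2CM}{\sqrt b\,(r-q)}\,r^k .$$
For a suitable $C_0$, condition (4) implies these lower bounds on $b$ and makes the right-hand side at most $\eta r^k$. This completes the induction. □

### A.2 A Single Step

Fix a positive definite reference matrix $H$. For positive definite $N$, let $\|u\|_N=|N^{1/2}u|$, and let $\operatorname{dist}_N$ be the corresponding distance. For an $H$-invariant subspace $\mathcal X$, put
$$e_N(\mathcal X,\mathcal Y)=\max\{\operatorname{dist}_N(x,\mathcal Y):\ x\in\mathcal X,\ \|x\|_H\le1\}.$$
Let $\mathcal X(t)$ be spanned by the eigenvectors of $H$ with eigenvalues less than $t$. We abbreviate $e(t,\mathcal Y)=e_H(\mathcal X(t),\mathcal Y)$.

For $0<\lambda<z<1$, define
$$\Phi=\lambda\,(I-H/z)_+,\qquad N=H-\lambda I+\Phi,\qquad s=1-\lambda/z . \tag{11}$$
Inspection of the eigenvalues shows that $sH\le N\le H$ and $0\le\Phi\le I$. The range of $\Phi$ lies in $\mathcal X(z)$, and $N$ is nondecreasing in $z$.

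**Proposition 2** *Let $\hat H=H+D$ be positive definite, with $\lambda_{m+1}(\hat H)\ge1$ and $|Du|\le\delta\|u\|_H$ for all $u$. Let one step for $\hat H$, with a preconditioner satisfying $\operatorname{cond}(TH)\le\kappa$, lead from $\mathcal Y$ to $\mathcal Y'$. With the notation (11), assume*
$$z\ge\tfrac12,\qquad \varepsilon:=e(z,\mathcal Y)\le\frac{1-z}6,\qquad\delta\le\frac{1-z}6 .$$
*Let $\mathcal X$ be spanned by eigenvectors of $H$ with eigenvalues in $[\lambda-w,\lambda]$, where $0\le w\le1$. Then*
$$e_N(\mathcal X,\mathcal Y')\le\Big(\frac{\kappa-s}{\kappa+s}+\Lambda(w+\varepsilon)\Big)e_N(\mathcal X,\mathcal Y)+\Lambda\delta,\qquad\Lambda=\frac{12}{s^{3/2}(1-z)} . \tag{12}$$

The proof consists of four steps. We write $\mathcal Z$ for the search space and $e_N=e_N(\mathcal X,\mathcal Y)\le1$. The orthogonal projections onto $\mathcal Y^\perp$ and $\mathcal X(z)$ are denoted by $Q$ and $\Pi$.

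**Step 1** *For $g\perp\mathcal Y$ and for arbitrary $u$,*
$$\|g\|_{H^{-1}}\le2|g|,\qquad|Qu|\le2\operatorname{dist}_H(u,\mathcal Y).$$

*Proof* Since $g\perp\mathcal Y$, we have $g^Tu\le\|g\|_{H^{-1}}\operatorname{dist}_H(u,\mathcal Y)$ for all $u$. Maximizing over $u\in\mathcal X(z)$ with $\|u\|_H\le1$ gives $\|\Pi g\|_{H^{-1}}\le\varepsilon\|g\|_{H^{-1}}$. Also $\|(I-\Pi)g\|_{H^{-1}}^2\le|g|^2/z\le2|g|^2$. Hence $(1-\varepsilon^2)\|g\|^2_{H^{-1}}\le2|g|^2$, which proves the first claim. The second follows by taking $g=Qu$, because $|Qu|^2=g^Tu$. □

**Step 2** *The search space satisfies*
$$e_N(\mathcal X,\mathcal Z)\le\frac{\kappa-s}{\kappa+s}\,e_N+\frac{8(w+\varepsilon)e_N+4\delta}{\sqrt s}.$$

*Proof* Let $x\in\mathcal X$ with $\|x\|_H\le1$, and put $\xi=(H-\lambda I)x$. Then $\xi\in\mathcal X$ and $\|\xi\|_H\le w$. For every decomposition $x=y+u$,
$$(\hat H-\lambda I)y=-Nu+\xi+\Phi u+Dy . \tag{13}$$
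Let $y$ be the $N$-orthogonal projection of $x$ onto $\mathcal Y$. Then $Nu\perp\mathcal Y$, and
$$\|y\|_H\le s^{-1/2},\qquad\|\Phi u\|_H\le\|u\|_H\le s^{-1/2}e_N . \tag{14}$$
By (13), $Q\hat Hy=-Nu+p$ with $p=Q(\xi+\Phi u+Dy)$. We have $\operatorname{dist}_H(\xi,\mathcal Y)\le ws^{-1/2}e_N$ and $\operatorname{dist}_H(\Phi u,\mathcal Y)\le\varepsilon s^{-1/2}e_N$. So Step 1 gives
$$|p|\le s^{-1/2}\big(2(w+\varepsilon)e_N+\delta\big).$$

Scale $T$ so that $\kappa^{-1}H^{-1}\le T\le H^{-1}$. Then $TN$ is self-adjoint in the $N$-inner product, with spectrum in $[s/\kappa,1]$. Put $\omega=2\kappa/(\kappa+s)\le2$. By (1), the vector $y-\omega TQ\hat Hy$ lies in $\mathcal Z$. Subtracting it from $x$ gives
$$(I-\omega TN)u+\omega Tp .$$
The first term has $N$-norm at most $\frac{\kappa-s}{\kappa+s}e_N$. For the second, Step 1 gives $\|Tp\|_N\le\|Tp\|_H\le\|p\|_{H^{-1}}\le2|p|$. □

Let $\mathcal V$ be the span of the discarded Ritz vectors, and let $P$ be the orthogonal projection onto $\mathcal V$. Put $\Gamma=P\hat H|_{\mathcal V}$. The min-max principle gives $\Gamma\ge I$, and $P\hat Hu=\Gamma Pu$ holds for $u\in\mathcal Z$.

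**Step 3** *For every $H$-invariant subspace $\mathcal U\subseteq\mathcal X(z)$,*
$$t(\mathcal U):=\max\{|Px|:\ x\in\mathcal U,\ \|x\|_H\le1\}\le\frac{2e_H(\mathcal U,\mathcal Y)+\delta}{1-z}.$$

*Proof* We use a Sylvester equation argument as in [9]. Let $R$ be the $H$-orthogonal projection onto $\mathcal Z$. Since $H(x-Rx)\perp\mathcal Z$, we have $PHx=PHRx=\Gamma PRx-PDRx$. Thus
$$Px=P(x-Rx)+\Gamma^{-1}P(Hx+DRx).$$
Put $t_0=\max\{|Pu|:\|u\|_H\le1\}$. For $x\in\mathcal U$ we have $Hx\in\mathcal U$ and $\|Hx\|_H\le z\|x\|_H$. As $\mathcal Y\subseteq\mathcal Z$, it follows that
$$(1-z)\,t(\mathcal U)\le t_0\,e_H(\mathcal U,\mathcal Y)+\delta .$$
Now split $u=\Pi u+(I-\Pi)u$ and apply this inequality to $\mathcal U=\mathcal X(z)$. We get $t_0\le\sqrt2+(t_0+1)/6$, and hence $t_0\le2$. □

**Step 4** (Proof of Proposition 2). Take $x$ and $\xi$ as in Step 2, but let $y$ now be the $N$-orthogonal projection of $x$ onto $\mathcal Z$. With $u=x-y$, the bounds (14) remain valid, and $Nu\perp\mathcal Z$. Put $v=Py$, so that $y-v\in\mathcal Y'$. Applying $P$ to (13) gives
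$$(\Gamma-\lambda I)v=p':=P(\xi+\Phi u+Dy).$$
By Step 3 and (14),
$$|p'|\le w\,t(\mathcal X)+\frac{t(\mathcal X(z))\,e_N+\delta}{\sqrt s}\le\frac{2(w+\varepsilon)e_N+3\delta}{\sqrt s\,(1-z)} .$$
Since $\Gamma-\lambda I\ge s\Gamma$ and $|v|\le\|v\|_{\hat H}$, we obtain $\|v\|_{\hat H}\le|p'|/s$. Furthermore, $\|v\|_H^2\le\|v\|_{\hat H}^2+\delta\|v\|_{\hat H}\|v\|_H$, which implies $\|v\|_N\le\|v\|_H\le2\|v\|_{\hat H}$. Therefore
$$\operatorname{dist}_N(x,\mathcal Y')\le e_N(\mathcal X,\mathcal Z)+2|p'|/s ,$$
and Step 2 gives (12). □

### A.3 Many Steps

Estimate (12) requires control of all states below $z$, but it degenerates as $\lambda\to z$. It therefore cannot simply be iterated with $z$ fixed.

**Proposition 3** *Let $\kappa,K,\theta,q,r$ be as in Proposition 1. There are $C=C(\kappa,K,\theta,q)$ and $\eta_1=\eta_1(\kappa,K,\theta,q,r)>0$ with the following property. For $1\le j\le k$, let $H_j$ be positive definite, with*
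$$\lambda_{m+1}(H_j)\ge1,\qquad|(H_j-H)u|\le\delta_j\|u\|_H\ \text{ for all }u,\qquad\delta_j\le\eta_1r^j .$$
*Let $\sum_{j=1}^k(\operatorname{cond}(T_jH)-\kappa)_+\le K$ and $e(1,\mathcal Y_0)\le\eta_1$. Then*
$$e(\theta,\mathcal Y_k)\le C\Big(q^ke(\theta,\mathcal Y_0)+\sum_{j=1}^kq^{k-j}\delta_j\Big).$$

Fix $\tau\in(0,\frac14]$ such that $z_\infty=1-2\tau$ satisfies $z_\infty>\theta$ and $\sigma(\theta/z_\infty)<q$. Define
$$z_j=z_\infty+\frac{\tau}{\sqrt j},\qquad\varepsilon_j=e(z_j,\mathcal Y_{j-1}),\qquad\bar\kappa=\kappa+K,\qquad\nu=\tau/\bar\kappa .$$
We shall use the following consequence of the Cauchy–Schwarz inequality. If $\mathcal X(t)$ is the sum of the spectral subspaces $\mathcal X_1,\dots,\mathcal X_J$ of disjoint intervals, then
$$e(t,\mathcal Y)\le\sqrt J\,\max_ie_H(\mathcal X_i,\mathcal Y). \tag{15}$$

**Step 5** *There is $C_1=C_1(\bar\kappa,\tau,r)$ such that, for all sufficiently small $\eta_1$,*
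$$\varepsilon_j\le C_1\eta_1\exp(-\nu\sqrt j/2),\qquad1\le j\le k+1. \tag{16}$$

*Proof* We have $z_j-z_{j+1}\ge\frac\tau2(j+1)^{-3/2}$ and $1-z_j\ge\tau$. For $z=z_j$ and $\lambda\le z_{j+1}$, we have $s\ge z_j-\lambda\ge z_j-z_{j+1}$. So the constant $\Lambda$ in (12) is at most $\Lambda_j=200\,\tau^{-3}j^3$.

The number $C_1\ge\exp(\nu/2)$ is specified below, independently of $\eta_1$. We take $\eta_1$ so small that
$$C_1\eta_1\le\tau/6,\qquad C_1\eta_1\sum_{j\ge1}\Lambda_j\exp(-\nu\sqrt j/2)\le1 . \tag{17}$$

Estimate (16) holds for $j=1$. Assume it for $j\le l$, where $l\le k$. Divide $(0,z_{l+1})$ into $J_l=\lceil\sum_{j\le l}\Lambda_j\rceil$ disjoint intervals of equal length $w\le1/J_l$. Fix one of them, with right endpoint $\lambda$ and spectral subspace $\mathcal X$. For $1\le j\le l$, let $N_j$ be the matrix $N$ of (11) for $\lambda$ and $z_j$. Put
$$d_j=e_{N_j}(\mathcal X,\mathcal Y_j),\qquad d_0=e_H(\mathcal X,\mathcal Y_0)\le\eta_1 .$$
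Since $H\ge N_1\ge N_2\ge\dots$, we have $e_{N_j}(\mathcal X,\mathcal Y_{j-1})\le d_{j-1}$.

By (17), Proposition 2 applies with $\bar\kappa$ in place of $\kappa$. Using $\frac{\bar\kappa-s}{\bar\kappa+s}\le1-s/\bar\kappa$, we find
$$d_j\le\exp\Big(-\frac{z_j-z_{l+1}}{\bar\kappa}+\Lambda_j(w+\varepsilon_j)\Big)d_{j-1}+\Lambda_j\eta_1r^j .$$
Here $\sum_{j\le l}\Lambda_j(w+\varepsilon_j)\le2$. For $0\le i\le l$, comparison with an integral gives
$$\sum_{j=i+1}^l\big(j^{-1/2}-(l+1)^{-1/2}\big)\ge\sqrt{l+1}-2-2\sqrt i .$$
Solving the recursion, we obtain
$$d_l\le C'\eta_1\Lambda_l\exp(-\nu\sqrt{l+1}),\qquad C'=\sum_{i\ge0}r^i\exp\big(2+2\nu(1+\sqrt i)\big)<\infty .$$
Now $N_l\ge(z_l-z_{l+1})H$, so (15) yields
$$\varepsilon_{l+1}\le C'\Lambda_l\Big(\frac{J_l}{z_l-z_{l+1}}\Big)^{1/2}\eta_1\exp(-\nu\sqrt{l+1}).$$
The factor in front of $\eta_1$ grows polynomially in $l$ and involves neither $C_1$ nor $\eta_1$. We choose $C_1$ so that this factor is at most $C_1\exp(\nu\sqrt{l+1}/2)$ for all $l\ge1$. This proves (16) for $j=l+1$. □

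**Step 6** (Proof of Proposition 3). By Step 5, $e(z_\infty,\mathcal Y_{j-1})\le C_1\eta_1$ for all $j\le k$. We can now apply Proposition 2 with the fixed cutoff $z=z_\infty$ and with $\lambda\le\theta$. Then $s\ge s_\infty:=1-\theta/z_\infty$ and $\Lambda\le\Lambda_\infty:=6s_\infty^{-3/2}/\tau$.

Divide $(0,\theta)$ into intervals of equal length $w$, and decrease $\eta_1$, so that both $\Lambda_\infty w$ and $\Lambda_\infty C_1\eta_1$ are at most $\frac12(q-\sigma(\theta/z_\infty))$. The number of intervals does not depend on $r$.

Put $K_j=(\operatorname{cond}(T_jH)-\kappa)_+$. The derivative of $\frac{\kappa-s}{\kappa+s}$ with respect to $\kappa$ is at most one. Hence the factor in (12) at step $j$ is at most $q+K_j\le q\exp(K_j/q)$. For each interval it follows that
$$e_N(\mathcal X,\mathcal Y_k)\le\exp(K/q)\Big(q^ke(\theta,\mathcal Y_0)+\Lambda_\infty\sum_{j=1}^kq^{k-j}\delta_j\Big).$$
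The claim follows from $N\ge s_\infty H$ and (15). □

### A.4 Proof of Proposition 1

We take the last Hamiltonian as the reference, $H=H_k$. Choose $\theta'\in(\theta,1)$ with $\sigma(\theta')<q$, and put $b_1=b\theta/\theta'$. Then $a\le\theta'b_1$.

We first estimate the initial error. Let $D=H_0-H$, and let $Q$ be the orthogonal projection onto $\mathcal Y_0^\perp$. It commutes with $H_0$, and $H_0\ge b$ on its range. Let $t$ be the maximum of $\|Qx\|_{H_0}$ over $x\in\mathcal X(b_1)$ with $\|x\|_H\le1$. From $Qx=H_0^{-1}Q(Hx+Dx)$ and $|x|\le1$ we get
$$t\le(b_1/b)\,t+\|D\|/\sqrt b .$$
Since $\|D\|\le b$, we also have $\|Qx\|_H^2\le2\|Qx\|_{H_0}^2$. Therefore
$$e(b_1,\mathcal Y_0)\le\frac{\sqrt2}{1-\theta/\theta'}\,\frac{\|H_0-H_k\|}{\sqrt b}.$$

Dividing all Hamiltonians by $b_1$ changes neither the subspaces nor the relative errors $e_H$. Because $H\ge I$, the scaled matrices admit $\delta_j=\|H_j-H_k\|/\sqrt{b_1}$. For sufficiently small $\eta_0$, Proposition 3 applies with $\theta'$ in place of $\theta$. In the original scaling it gives
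$$e(a,\mathcal Y_k)\le\frac C{\sqrt b}\sum_{j=0}^kq^{k-j}\|H_j-H_k\|\le\frac C{(1-q)\sqrt b}\sum_{j<k}q^{k-j}\|H_{j+1}-H_j\| .$$
Now (9) is a consequence of the following lemma. □

**Lemma 1** *Let $H\ge I$, $Y^TY=I$ and $\Theta=Y^THY$. Then*
$$\|H^{1/2}(Y\varphi(\Theta)Y^T-\varphi(H))\|\le C(\varphi,a)\,e(a,\mathcal Y).$$

*Proof* Choose $a_0\in(1,a)$ such that $\varphi=0$ on $[a_0,\infty)$. Choose $g\in C_c^\infty(\mathbb R)$ with $g(1/t)=t\varphi(t)$ for $t\ge1$ and $g=0$ on $(-\infty,1/a_0]$.

Let $A=H^{-1}$, let $R=Y\Theta^{-1}Y^TH$ be the $H$-orthogonal projection onto $\mathcal Y$, and put $B=RAR$. Both $A$ and $B$ are self-adjoint in the $H$-inner product, with spectrum in $[0,1]$. From $BY=Y\Theta^{-1}$ we obtain
$$g(B)A=Y\varphi(\Theta)Y^T,\qquad g(A)A=\varphi(H).$$
As $\|Au\|_H\le|u|$, it suffices to bound $g(B)-g(A)$ in the operator norm induced by $\|\cdot\|_H$.

Let $\Pi$ be the spectral projection onto $\mathcal X(a)$. Put $\Pi'=I-\Pi$ and $\varepsilon=e(a,\mathcal Y)=\|(I-R)\Pi\|_H$. The identity
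$$(A-B)\Pi=(I-R)\Pi A+RA(I-R)\Pi$$
gives $\|(A-B)\Pi\|_H\le2\varepsilon$. For $B_0=\Pi A\Pi+\Pi'B\Pi'$ we have $B-B_0=(B-A)\Pi+\Pi(B-A)\Pi'$. Thus $\|B-B_0\|_H\le4\varepsilon$.

If $u=\Pi'u$, then $\|\Pi Ru\|_H=\|\Pi(I-R)u\|_H\le\varepsilon\|u\|_H$. Hence the spectrum of $\Pi'B\Pi'$ lies in $[0,1/a+\varepsilon^2]$. If $\varepsilon^2\le1/a_0-1/a$, it follows that $g(B_0)=g(A)$. Writing $g(x)=\int\hat g(t)e^{itx}dt$, Duhamel's formula then gives
$$\|g(B)-g(A)\|_H\le4\varepsilon\int|t\hat g(t)|\,dt .$$
For larger $\varepsilon$, the trivial bound $2\max|g|$ suffices. □

## B Proof of Theorems 2 and 3

We show that the scheme (6) is stable in the maximum norm, uniformly in $\ell$ and $h$. The contraction holds naturally in a quadratic norm. We localize it by slowly varying weights, in the spirit of [7]. In Subsections B.1 and B.2, constants depend only on $\varphi,\alpha,c$.

### B.1 Kernel Estimates

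We write $\int dy$ for $h^d\sum_{y\in\Omega}$, and $\|\cdot\|_2$ for the corresponding norm. Let $\delta_x$ be $h^{-d}$ times the unit vector at $x$. The kernel of a matrix $B$ is $B(x,y)=(B\delta_y)(x)$. Let $|x-y|$ be the distance on the torus and $\langle x-y\rangle=1+|x-y|$. Define
$$\|B\|_{\mathcal S}=\max_x\max\Big\{\int|B(x,y)|\langle x-y\rangle^2dy,\ \int|B(y,x)|\langle x-y\rangle^2dy\Big\}.$$
This norm is submultiplicative. It dominates the operator norm for $\|\cdot\|_\infty$ and, by Schur's test, the spectral norm. Put $G=L^{-1}$ and $W=L^{-1/2}$.

**Lemma 2** *We have*
$$\|G\|_{\mathcal S}+\|W\|_{\mathcal S}+\|\langle\cdot-x\rangle^2G\delta_x\|_2\le C,\qquad G(x,x)\le C\gamma_h .$$
*If $v_{\rm ext}+v\ge0$ and $v_{\rm ext}+v'\ge0$, then $\chi(v)$ is symmetric positive semidefinite, and*
$$0\le\rho(v)\le C,\qquad\|\chi(v)\|_{\mathcal S}\le C,\qquad\|\chi(v)-\chi(v')\|\le C\|v-v'\|_\infty .$$

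*Proof* The kernel $p_t$ of $e^{t\Delta_h}$ is the transition density of a random walk. Before reduction modulo $\ell$, each coordinate of this walk has variance $2t$ and fourth cumulant $2th^2$. The symbol of $-\Delta_h$ satisfies $\mu(\xi)\ge4|\xi|^2/\pi^2$ for $\xi\in\frac{2\pi}\ell\mathbb Z^d\cap(-\frac\pi h,\frac\pi h]^d$. These two facts give
$$\int p_t(x,y)\langle x-y\rangle^4dy\le C(1+t)^2,\qquad0\le p_t\le\min\{h^{-d},\,C(1+t^{-d/2})\}.$$
In particular, $\|\langle\cdot-x\rangle^2p_t(\cdot,x)\|_2\le C(1+t^{-d/4})(1+t)$. Since $d\le3$, the first assertions follow from
$$G=\int_0^\infty e^{-t}e^{t\Delta_h}dt,\qquad W=\int_0^\infty(\pi t)^{-1/2}e^{-t}e^{t\Delta_h}dt .$$

Let $A=H(v)^{-1}$. As $H(v)$ is an M-matrix and $G-A=G(v_{\rm ext}+v)A$, we have $0\le A(x,y)\le G(x,y)$. Hence
$$\rho(v)(x)=\|\varphi(H(v))\delta_x\|_2^2\le C\|A\delta_x\|_2^2\le C .$$
Let $(\lambda_i,x_i)$ be orthonormal eigenpairs of $H(v)$. The divided difference formula for the derivative of a matrix function reads
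$$\int u'\,\chi(v)u=-\sum_{i,j}f[\lambda_i,\lambda_j]\,(x_i^Tu'x_j)(x_i^Tux_j).$$
So $\chi(v)$ is symmetric, and it is semidefinite because $f$ is nonincreasing.

Choose $g\in C_c^\infty(\mathbb R)$ with $g(1/t)=f(t)$ for $t\ge1$, so that $f(H(v))=\int\hat g(t)e^{itA}dt$. The derivative of $A$ in the direction $u$ is $-AuA$. Duhamel's formula yields
$$\chi(v)(x,y)=\int it\,\hat g(t)\int_0^1\psi_{st}(y)\,\psi_{(1-s)t}(y)\,ds\,dt,\qquad\psi_t=e^{itA}A\delta_x . \tag{18}$$
Let $X$ denote multiplication by $\langle\cdot-x\rangle$. The kernel of the commutator $[X,A]$ is bounded by $|y-y'|G(y,y')$. Hence $\|[X,e^{itA}]\|\le C|t|$ and $\|X\psi_t\|_2\le C(1+|t|)$. The Cauchy–Schwarz inequality in (18) now bounds $\|\chi(v)\|_{\mathcal S}$.

Finally, with primes referring to $v'$, we have $A-A'=A'(v'-v)A$. This implies $\|\psi_t-\psi_t'\|_2\le C(1+|t|)\|v-v'\|_\infty$. The Lipschitz bound follows from (18) and Schur's test. □

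In case (S), the map $v\mapsto\alpha(\zeta-\Delta_h)^{-1}\rho(v)$ takes all $v\ge0$ into the cube $0\le v\le C\alpha/\zeta$. Brouwer's theorem gives a solution $v_*$ of (5) in this cube.

### B.2 Stability of the Mixing Scheme

**Proposition 4** *There are $\beta_0\in(0,1]$, $R_0>0$ and $C_2$ with the following property. Let $0<\beta\le\beta_0$, $1-c\beta/4\le r<1$ and $\|v_0-v_*\|_\infty\le R$. Assume either (S) and $v_0\ge0$, or (C) and $R\le R_0$. Let the update in (6) be supplied with nonnegative densities*
$$\rho_j=\rho(v_j)+p_j,\qquad\|p_j\|_\infty\le Rr^j,\qquad j<k .$$
*Then $v_{\rm ext}+v_k\ge0$, and*
$$\|v_k-v_*\|_\infty\le C_2Rr^k,\qquad\|v_{j+1}-v_j\|_\infty\le C_2\beta Rr^j\quad(j<k).$$

*Proof* The update can be written as
$$v_{j+1}=(1-\beta)v_j+\beta G\big(\alpha(\rho_j-\rho_{\rm ext})+(1-\zeta)v_j\big).$$
In case (S), all $v_j$ are therefore nonnegative. In case (C) we argue by induction on $k$. The constant $C_2$ found below does not depend on $R_0$. So we can choose $R_0$ such that $\|v-v_*\|_\infty\le C_2R_0$ implies $v_{\rm ext}+v\ge0$ and $\alpha\|\chi(v)-\chi(v_*)\|\le c/2$.

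For $j<k$, put $w_j=v_j-v_*$ and
$$A_j=\alpha\int_0^1\chi(v_*+tw_j)\,dt-(1-\zeta)I,\qquad B_j=I+WA_jW .$$
In both cases $L+A_j\ge\frac c2L$. Thus $B_j$ is symmetric with $B_j\ge\frac c2I$. By Lemma 2, $\|A_j\|_{\mathcal S}$ and $\|B_j\|_{\mathcal S}$ are bounded. For sufficiently small $\beta_0$ we get $\|I-\beta B_j\|\le1-c\beta/2$.

The errors satisfy $w_{j+1}=(1-\beta)w_j+\beta G(\alpha p_j-A_jw_j)$. Write $w_j=(1-\beta)^jw_0+Wu_j$. Then $u_0=0$ and
$$u_{j+1}=(I-\beta B_j)u_j+\beta Wg_j,\qquad g_j=\alpha p_j-(1-\beta)^jA_jw_0,$$
where $\|g_j\|_\infty\le CRr^j$.

Fix $x_0\in\Omega$, and let $\omega(x)=(1+\nu|x-x_0|)^{-2}$ with $0<\nu\le1$. Since $|\omega(x)/\omega(y)-1|\le\nu\langle x-y\rangle^2$, every matrix $B$ satisfies
$$\|\omega B\omega^{-1}-B\|\le\nu\|B\|_{\mathcal S}.$$
Choose $\nu$ such that $\nu\|B_j\|_{\mathcal S}\le c/8$. Because $d\le3$, we have $\|\omega\|_2\le C$, independently of $\ell$. It follows that
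$$\|\omega u_{j+1}\|_2\le(1-3c\beta/8)\|\omega u_j\|_2+C\beta Rr^j .$$
As $r-(1-3c\beta/8)\ge c\beta/8$, this gives $\|\omega u_j\|_2\le CRr^j$. By Lemma 2,
$$|(GA_jWu_j)(x_0)|\le\|\omega^{-1}G\delta_{x_0}\|_2\,\|\omega A_jW\omega^{-1}\|\,\|\omega u_j\|_2\le CRr^j .$$
The point $x_0$ was arbitrary, so
$$\|w_{j+1}-(1-\beta)w_j\|_\infty=\beta\|Gg_j-GA_jWu_j\|_\infty\le C\beta Rr^j .$$
Since $r-(1-\beta)\ge3\beta/4$, both estimates follow, with $C_2$ independent of $\beta$, $r$ and $R$. □

In case (S), the proposition applies to every nonnegative solution $v_*$. Taking $p_j=0$ shows that there is only one.

### B.3 Completion of the Proofs

Let $F_j$ be symmetric and $v_{\rm ext}+v_j\ge0$. Then $\rho_j(x)=\|F_j\delta_x\|_2^2\ge0$, and
$$\|(F_j-\varphi(H_j))\delta_x\|_2\le E_j\|H_j^{-1/2}\delta_x\|_2\le E_j\,G(x,x)^{1/2}. \tag{19}$$
By Lemma 2, $\|p_j\|_\infty\le C_3\sqrt{\gamma_h}\,E_j$ whenever $\sqrt{\gamma_h}\,E_j\le1$. Proposition 4 now shows that (6) is $(M,\eta,r)$-stable with limit $H(v_*)$, where
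$$M=C_2R,\qquad\eta=\gamma_h^{-1/2}\min\{1,R/C_3\}. \tag{20}$$

*Proof of Theorem 2.* Take $R=\bar v+C\alpha/\zeta$ in case 1 and $R=R_0$ in case 2. By (20), condition (4) holds if $\lambda_{m+1}(H_0)\ge b:=C\gamma_h$ for a suitable $C\ge1$. We have $H_0\ge L$. By the lower bound on $\mu(\xi)$, the matrix $L$ has at most $(2\ell\sqrt b)^d$ eigenvalues below $b$. Thus $m\ge(2\ell\sqrt b)^d$ suffices.

Theorem 1 bounds $v_k-v_*$ and $E_k$. The bound for the density follows from $\|\rho_k-\rho(v_*)\|_\infty\le\|p_k\|_\infty+C\|v_k-v_*\|_\infty$. □

*Proof of Theorem 3.* Put $b'=(a+b)/2$, $\theta=a/b'$ and $K=1$, and fix $q\in(\sigma(\theta),1)$. This determines the constant $C$ in (9), which does not depend on $r$. Take $\beta_1\le\beta_0$ so small that
$$1-c\beta_1/4\ge(1+q)/2,\qquad 2CC_2C_3\beta_1\le1-q .$$
Given $\beta$, let $r=1-c\beta/4$. Choose $R=R_1\le\min\{R_0,C_3\}$ so small that $M=C_2R$ satisfies $M\le b-b'$ and $2M\le\eta_0$, and that the number (10) is at most one.

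We repeat the induction of Subsection A.1 with $b'$ in place of $b$. Assume $E_j\le\eta r^j$ for $j<k$. Then the hypotheses of Proposition 1 hold, and the bound on the increments in Proposition 4 gives
$$E_k\le\frac{CC_2\beta R}{r-q}\,r^k\le\frac{R}{C_3\sqrt{\gamma_h}}\,r^k=\eta r^k .$$
Estimate (8) follows as before. □

It remains to prove the remark in Section 3. Form $F_j$ and $E_j$ with $\tilde\varphi(t)=t\varphi(t)$ in place of $\varphi$. The modified density is $\rho_j(x)=\|F_jH_j^{-1}\delta_x\|_2^2$, and (19) is replaced by
$$\|(F_jH_j^{-1}-\varphi(H_j))\delta_x\|_2\le E_j\|H_j^{-1}\delta_x\|_2\le CE_j .$$
Both proofs then apply with $\gamma_h=1$.
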